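# How Close to the Tipping Point: The Optimal "Game Changer" in a Model of Long MOBA Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiplayer Online Battle Arena (MOBA) games, teamfights earn wealth and wealth wins teamfights. Huang, Lu, Guo and Kong modeled this loop and computed numerically the "Game Changer" reward that maximizes the audience's expected surprise. We ask how much surprise the loop can produce in a long game. We take their model with time-independent parameters and let the probability $q$ that a teamfight ends the game tend to zero. We assume that the teams' rating ratio is either $1$ or above an explicit threshold, which is less than $1.0006$ for their fitted winning probabilities. Every fixed reward, with at most two exceptions, then yields only bounded surprise. However, there is an explicit critical reward $g_c$ at which an underdog's lead becomes self-sustaining. If $g_c>0$, the maximal surprise is $\Theta(\log^3(1/q))$, and every optimal reward equals $g_c-(K+o(1))/\log^2(1/q)$ for an explicit $K>0$.

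## 1 Introduction

Spectators of League of Legends (LOL) and DOTA 2 know the word "snowball". A team that wins an early fight buys better equipment, which helps it win the next fight. Designers control this effect partly through a "Game Changer", such as Baron Nashor or Roshan, whose reward goes to the winner of a teamfight.

Huang, Lu, Guo and Kong [1] choose this reward to maximize *surprise*, the total movement of the audience's belief about the winner [2]. They analyze a model of Quidditch exactly and a model of MOBA games numerically. The two models use the past differently. In Quidditch, every goal stays on the scoreboard, and the formula in [1] shows that a balanced game of expected length $1/q$ can generate surprise of order $q^{-1/2}$. In the MOBA model, the last teamfight decides the game, and earlier fights matter only through the snowball.

This raises a question. Can a long MOBA game be much more surprising than a short one? Weak feedback erases the effect of early fights, while strong feedback locks in an early lead. Either way, most of the game tells the audience almost nothing.

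**This paper.** We answer the question for the MOBA model of [1] with time-independent parameters, keeping its farming rounds, respawn delay and winning probability. Surprise can grow without bound, and the best rate requires a reward just below a tipping point.

**Results overview.** Let $L=\log(1/q)$ and $q\to0$. We exclude rating ratios in a short interval just above $1$; see (A) below. The critical reward $g_c$ is given by (2).

- **Fixed reward.** With at most two exceptions, each fixed reward gives bounded surprise.
- **Maximal surprise.** If $g_c>0$, the maximum over all rewards is $\Theta(L^3)$. If $g_c\le0$, all rewards give $O(L^{5/2})$.
- **Optimal reward.** If $g_c>0$, every optimal reward is $g_c-K/L^2+O(L^{-3}\log L)$.

The condition $g_c>0$ says that, without the Game Changer, an underdog's lead fades. It holds for all sufficiently unequal teams. Since $g_c$ increases with the rating ratio, we also obtain a proof, in this regime, of the monotonicity observed numerically in [1].

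### 1.1 Related Work

Ely, Frankel and Kamenica [2] introduced surprise as a design objective. Huang et al. [3] optimize a last-round bonus in a game of fixed length, and [1] treats Quidditch, whose length is random. Both analyses concern games decided by accumulated points. We know of no earlier theorem on the MOBA model of [1].

The wealth process is a nonlinear urn of the kind studied by Hill, Lane and Sudderth [4]. Pemantle [5] showed that such an urn can converge to a point where its drift touches zero without changing sign. Our drift has such a point at $g_c$. Jiang et al. [6] study ties in urn competitions between unequal players. The closest work on sensitivity is by Mori and Hisakado [7]. Using scaling arguments and numerics, they study the correlation between the first draw and a late draw, and find logarithmic relaxation at a tangency. Surprise sums the influence of all rounds, and we show that it peaks at a horizon-dependent distance from the tangency.

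We use three familiar ideas: approximating an urn by a differential equation [8], running a monotone chain backward as in Siegmund duality [9], and the inverse square-root law for passage through a bottleneck [10]. The versions we need are proved below.

## 2 Problem Statement: Long MOBA Games

Teams $A$ and $B$ start with the same positive wealth. Each round is independently a teamfight with probability $r\in(0,1]$. Otherwise it is a farming round, which pays each team $\delta_F>0$. A teamfight pays $\delta_W$ to its winner and $\delta_L$ to its loser, where $\delta_W>\delta_L>0$.

If the Game Changer is present at a teamfight, the winner kills it and receives an extra $g\ge0$. It first appears in a fixed round and is absent for the $R\ge0$ rounds following each kill. Each teamfight independently ends the game with probability $q$, and its winner then wins the game. The last round $N$ is therefore geometric with parameter $rq$.

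Let $\lambda\ge1$ be the rating ratio and $\theta>0$ the sensitivity to wealth. Given wealths $w_A,w_B$, put
$$z=\frac{w_A-w_B}{w_A+w_B},\qquad \rho=\lambda\frac{1+z}{1-z}.$$
As in [1], team $A$ wins a teamfight with probability $P(z)=(1+\phi(z))/2$, where
$$
\phi(z)=\begin{cases}\tanh\big(\theta(\rho-1)/2\big),&\rho\ge1,\\ -\tanh\big(\theta(1/\rho-1)/2\big),&\rho\le1.\end{cases}
$$
Set $\phi(z)=\operatorname{sign}z$ for $|z|\ge1$. Then $\phi'$ is Lipschitz on $\mathbb R$ and positive on $(-1,1)$, and $\phi$ is smooth except where $\rho=1$. We assume throughout that
$$
\lambda=1\qquad\text{or}\qquad\lambda^2>1+\frac{4}{3\theta^4}.\tag{A}
$$
For the values fitted in [1], $\theta=9.41$ for LOL and $\theta=5.85$ for DOTA 2, every $\lambda\ge1.0006$ qualifies.

### 2.1 Optimization Goal

Let $B_t$ be the probability that $A$ wins the game, given the first $t$ rounds. We maximize
$$\mathrm{Surp}(g)=\mathbb E\sum_{t=1}^N|B_t-B_{t-1}|$$
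over $g\ge0$. All parameters other than $g$ and $q$ are fixed. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed parameters unless stated otherwise.

### 2.2 Markov Chain and Drift

**State space.** The state after round $t$ is $S_t=(W_t,D_t,\tau_t)$. Here $W_t=w_A+w_B$, $D_t=w_A-w_B$, and the timer $\tau_t$ counts the rounds for which the Game Changer will remain absent. We let this chain keep running after round $N$.

Round $t$ changes $D$ by $\pm\Delta_t$, where the *stake* $\Delta_t$ is $0$, $\delta_W-\delta_L$ or $\delta_W-\delta_L+g$. We call the sequence of round types the *environment*. It determines $W_t$, $\tau_t$ and $\Delta_t$, whoever wins the fights.

**Drift.** The Game Changer is killed in a long-run fraction $f=1/(R+1/r)$ of rounds. Put $d_0=r(\delta_W-\delta_L)$ and $m_0=2(1-r)\delta_F+r(\delta_W+\delta_L)$. The ratio of mean stake to mean total income is
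$$a=a(g)=\frac{d_0+fg}{m_0+fg}\in(0,1),$$
which is strictly increasing in $g$. In logarithmic time $s=\log t$, the relative lead approximately follows $z'=F(z)$, where
$$F(z)=a\phi(z)-z.$$

**Critical reward.** A lead $z<0$ for $B$ is an equilibrium when $a=z/\phi(z)$. In terms of $v=1/\rho-1>0$, this ratio is
$$
G(v)=\frac{\lambda(1+v)-1}{\lambda(1+v)+1}\coth\frac{\theta v}{2}.\tag{1}
$$
Claim 3.3 shows that $G$ has a unique minimizer. Let $z_c<0$ be the corresponding lead and $a_c<1$ the minimum value. Define
$$
g_c=\frac{a_cm_0-d_0}{f(1-a_c)},\qquad K_0=\frac{2\pi^2}{|z_c|\,\phi''(z_c)},\qquad K=\frac{K_0(m_0-d_0)}{f(1-a_c)^2}.\tag{2}
$$
Thus $a(g_c)=a_c$ and $K=K_0/a'(g_c)$. We write $\varepsilon=a_c-a(g)$.

### 2.3 Method Overview

**Step 1 (Drift).** For small $\varepsilon>0$, the drift has a bottleneck at $z_c$. An early lead for $B$ survives there for logarithmic time $T\approx\sqrt{K_0/\varepsilon}$.

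**Step 2 (Belief $\to$ Surprise).** We express the slope of the belief through a weighted path. In the bottleneck, round $t$ moves the belief by roughly $t^{-1}$ times the ratio of the final drift to the current drift. Near unstable equilibria, we instead use a backward path to show that visits are rare.

**Step 3 (Optimal reward).** If $T\approx L$, the lead begins to collapse just as the game ends. The ratio of drifts is then of order $L^2$, and summing $L^2/t$ gives $L^3$. We show that all rewards outside this window do worse.

## 3 Results of Long MOBA Games

**Theorem 3.1 (Main theorem).** *Assume (A), and let $q\to0$ with $L=\log(1/q)$.*

1. ***Fixed reward.*** *Fix $g\ge0$ with $g\ne g_c$. If $\lambda=1$, assume also that $a(g)\ne1/\theta$. Then $\mathrm{Surp}(g)$ is bounded by a constant that may depend on $g$.*
2. ***At or above the critical reward.*** *Uniformly over $g\ge\max\{g_c,0\}$, we have $\mathrm{Surp}(g)=O(L^{5/2})$.*
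3. ***Optimal reward.*** *If $g_c>0$, then for small $q$ an optimal reward exists, and every optimal reward $g^*$ satisfies*
$$\mathrm{Surp}(g^*)=\Theta(L^3),\qquad g^*=g_c-\frac K{L^2}+O\!\left(\frac{\log L}{L^3}\right).$$

**Corollary 3.2.** *Compare two games that satisfy (A), have $g_c>0$, and differ only in one of $\lambda,\theta,\delta_W$. For all sufficiently small $q$, a larger $\lambda$ gives strictly larger optimal rewards, while a larger $\theta$ or $\delta_W$ gives strictly smaller ones.*

*Proof.* By (1), $a_c$ strictly increases in $\lambda$ and strictly decreases in $\theta$. By (2), $g_c$ strictly increases in $a_c$ and strictly decreases in $\delta_W$. Apply part 3. ∎

Since $a_c\ge(\lambda-1)/(\lambda+1)$, we have $g_c>0$ for all large $\lambda$. The rest of this section proves the theorem.

### 3.1 Drift

**Claim 3.3.** *The function $G$ has a unique critical point, which is its minimum, and $a_c<1$ and $\phi''(z_c)>0$. For $a\in(0,1]$, the only multiple zeros of $F$ are:*

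- *$z_c$ when $a=a_c$, together with $-z_c$ if $\lambda=1$;*
- *$0$ when $\lambda=1$ and $a=1/\theta$.*

*Proof.* Logarithmic differentiation shows that $G'$ has the sign of
$$Y(v)=\frac{\sinh\theta v}{\theta}-\frac{\lambda^2(1+v)^2-1}{2\lambda}.$$
We have $Y(0)\le0$ and $Y'(0)\le0$, and $Y''=\theta\sinh\theta v-\lambda$ increases from a negative value to infinity. So $Y$ has exactly one positive root, which is simple, and $Y<0$ before it. Hence $G$ has a nondegenerate minimum, below $G(\infty)=1$. Where $-1<\phi<0$, we have $F=|\phi|(G-a)$. This identifies the multiple zeros there and gives $a_c\phi''(z_c)>0$.

If $\lambda=1$, then $F$ is odd and $F'(0)=a\theta-1$, which settles this case. Note that here $a_c<G(0+)=1/\theta$.

If $\lambda>1$, then $F>0$ wherever $z\le0\le\phi(z)$. For $0<z<1$, put $v=\rho-1>\lambda-1$. The derivative of $z/\phi(z)$ has the sign of
$$
\frac{\sinh\theta v}{\theta}-\frac{(1+v)^2-\lambda^2}{2\lambda}\ \ge\ \frac{\theta^2v^3}{6}-\frac{v^2}{2}+\frac{\lambda^2-1}{2}\ \ge\ \frac{\lambda^2-1}{2}-\frac{2}{3\theta^4}>0.
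$$
So for $a<1$ there is exactly one positive zero, and $F'<0$ there. Finally, $F'=-1$ for $|z|\ge1$. ∎

**The bottleneck.** Fix $h>0$ so small that $z_c-3h>-a_c$, and that $\phi<0<\phi''$ on $[z_c-h,z_c+h]$. This is possible because $z_c=a_c\phi(z_c)>-a_c$. We call $[-2,z_c+h]$ the *channel*. If $\lambda=1$, its mirror image is a second channel, to which all arguments apply by symmetry.

Fix a small $\varepsilon_0>0$ and let $0<\varepsilon<\varepsilon_0$. In the channel, $F=(a_c\phi-z)+\varepsilon|\phi|$, so
$$F(z)\asymp\varepsilon+(z-z_c)^2,\qquad |F'(z)|\le C(\varepsilon+|z-z_c|)\le C\sqrt{F(z)}.\tag{3}$$
On the part of $[-2,2]$ outside the channels, $F$ has a single zero $z_+$, and
$$F'(z_+)\le-c,\qquad (z-z_+)F(z)\le-c(z-z_+)^2.\tag{4}$$

Define the *clock* $\Lambda(z)=\int_{-2}^z dx/F(x)$ on the channel, and the *passage time* $T=\Lambda(z_c+h)$.

**Claim 3.4.** *For $0<\varepsilon<\varepsilon_0$ and $z$ in the channel,*
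$$F(z)\asymp\big(1+\min\{\Lambda(z),T-\Lambda(z)\}\big)^{-2},\tag{5}$$
$$T=\sqrt{K_0/\varepsilon}+O(\log(1/\varepsilon)).\tag{6}$$

*Proof.* The derivative of $F^{-1/2}$ with respect to $\Lambda$ is $-F'/(2\sqrt F)$, which is bounded by (3). Since $F\ge c$ at both ends of the channel, the lower bound in (5) follows. Integrating (3) gives $\Lambda\le CF^{-1/2}$ to the left of $z_c$ and $T-\Lambda\le CF^{-1/2}$ to the right. This is the upper bound.

For $u=z-z_c\in[-h,h]$, Taylor expansion gives
$$\frac1F=\frac1{|\phi(z_c)|\varepsilon+a_c\phi''(z_c)u^2/2}+O\!\left(\frac{|u|}{\varepsilon+u^2}\right).$$
Integrate and use $a_c|\phi(z_c)|=|z_c|$. The rest of the channel contributes $O(1)$. ∎

A *rising interval* is the closure of a connected component of $\{F'>0\}$.

**Claim 3.5.** *Uniformly over $g$ with $\varepsilon\notin(0,\varepsilon_0)$, we have $|F|\ge c$ on every rising interval that contains no zero of $F$.*

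*Proof.* On such an interval, $|F|$ is smallest at an endpoint $e$, where $F'(e)=0$. If the claim fails, a sequence of such pairs $(a,e)$ converges to one of the cases in Claim 3.3.

Suppose the limit is $(a_c,z_c)$, up to reflection. Eventually $a\ge a_c$, so $F(z_c)\le0<F(z_c+h)$. By strict convexity, $e$ minimizes $F$ on $[z_c-h,z_c+h]$, and its rising interval contains $[e,z_c+h]$. That interval contains a zero, a contradiction.

Suppose $\lambda=1$ and the limit is $(1/\theta,0)$. Since $\phi''(0+)=2\theta$, the function $F$ is strictly convex on some fixed $[0,h']$, and eventually $F(0)=0<F(h')$. After reflecting if necessary, $e\ge0$ and the rising interval contains $[e,h']$. Since $F(e)\le0$, we reach the same contradiction. ∎

### 3.2 Paths

From now on, rescale wealth so that the mean total income $m_0+fg$ equals $1$. The mean stake is then $a$. The initial total wealth and the total income of any round are bounded by a constant $C_1\ge1$, uniformly in $g$.

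We will use several random sequences $X_j$, including $D_j$ itself. Each has increments bounded by $3C_1$ and satisfies
$$X_j-X_{j-1}=\Delta_j\,\phi(X_{j-1}/W_{j-1})+\zeta_j+O(1/W_{j-1}).\tag{7}$$
Given the environment, the $\zeta_j$ are bounded martingale differences, in forward or backward order. Put
$$k_j=\Delta_j\,\phi'(X_{j-1}/W_{j-1})/W_{j-1}.$$

Let $\nu=9/20$. A time interval $[u,n]$ is *good* if $|W_u-u|\le u^{1-\nu}$ and
$$\Big|\sum_{l=i+1}^j c_l\Big|\le j^{1-\nu}\qquad(u\le i<j\le n)$$
for each of the three sequences $c_l=W_l-W_{l-1}-1$, $c_l=\Delta_l-a$ and $c_l=\zeta_l$.

The timer and the round type form a finite Markov chain with one recurrent class. By the Poisson equation, a centered additive functional of this chain is a martingale with bounded increments, plus a bounded term. Azuma's inequality therefore gives
$$\Pr[\text{some condition with right endpoint }j\text{ fails}]\le Ce^{-cj^{1/10}}.\tag{8}$$
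For the conditions on $\zeta$, this also holds given the environment. For sums along a forward path, it also holds given the history up to $u$.

A *pseudo-orbit* is a Lipschitz function $y$ from an interval of $[0,\infty)$ to $[-2,2]$ such that $|y'(s)-F(y(s))|\le C_0e^{-\nu s}$ almost everywhere. The next lemma fixes $C_0$.

**Lemma 3.6.** *There are constants $C_0$ and $t_*\ge3$ with the following property. Suppose $u\ge t_*$, the interval $[u,n]$ is good, and $|X_j|\le W_j+2C_1$ on it. Then there is a pseudo-orbit $y$ on $[\log u,\log n]$ with $y(\log n)=X_n/n$ such that, for $u\le t\le n$,*
$$|X_t/t-y(\log t)|\le Ct^{-\nu},\qquad\sum_{j=t+1}^nk_j=\log\frac nt+\int_{\log t}^{\log n}F'(y)\,ds+O(1).$$

*Proof.* Put $x_j=X_j/j$. Since $W_j=j+O(j^{1-\nu})$, we have $|x_j|\le3/2$ when $t_*$ is large. By (7),
$$x_j-x_{j-1}=\frac{F(x_{j-1})+(\Delta_j-a)\phi(x_{j-1})+\zeta_j+O(j^{-\nu})}{j}.$$
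If $h_j$ is bounded and has increments $O(1/j)$, summation by parts gives $\sum_{j=t+1}^nc_jh_j/j=O(t^{-\nu})$ for each of the three sequences $c_j$. Hence
$$y(s)=x_n-\int_s^{\log n}F(x_{\lfloor e^\sigma\rfloor})\,d\sigma$$
is within $O(e^{-\nu s})$ of $x_{\lfloor e^s\rfloor}$. It is therefore a pseudo-orbit for a suitable $C_0$.

The same summation with $h_j=\phi'(x_{j-1})$ gives $\sum k_j=\sum a\phi'(x_{j-1})/j+O(1)$. Now use $a\phi'=1+F'$ and the Lipschitz continuity of $F'$. ∎

We use two elementary facts about pseudo-orbits. First, a pseudo-orbit cannot cross upward a $C^1$ curve whose slope strictly exceeds $F+C_0e^{-\nu s}$ along the curve. The symmetric statement holds for downward crossings. Second, for a $C^1$ function $V$, the chain rule gives
$$\int_{s_1}^{s_2}V'(y)F(y)\,ds=V(y(s_2))-V(y(s_1))+O\!\left(\int_{s_1}^{s_2}|V'(y)|e^{-\nu s}ds\right).\tag{9}$$

### 3.3 Belief

Let $b(W,D,\tau)$ be the probability that $A$ wins an unfinished game from this state. It is defined for all $W>0$ and all real $D$. Coupling the fights through common uniform variables shows that $b$ is nondecreasing in $w_A$ and nonincreasing in $w_B$. Write $b'=\partial b/\partial D$.

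**Claim 3.7.** *The derivative $b'$ exists and is continuous in $D$. If $W\ge1$, then $0\le b'\le C$.*

*Proof.* The belief is a sum of probabilities of finite plays, each $C^1$ in $D$. The absolute derivatives for plays of length $n$ sum to at most $Cn\Pr[N=n]/W$, so we may differentiate termwise.

Thus $b'$ is the expectation of the indicator that $A$ wins, multiplied by the derivative of the log-likelihood. That derivative is a sum of martingale differences, one per fight, with conditional variances $P'^2/(P(1-P)W_{j-1}^2)$, read as $0$ when $P\in\{0,1\}$. Since $0\le P\le1$ and $P'$ is Lipschitz on $\mathbb R$, we have $P'^2\le CP(1-P)$.

The Game Changer is killed at least once in every bounded number of fights, and such a round raises $W$ by at least $c$. So the sum of $W_{j-1}^{-2}$ over fights is bounded. Cauchy–Schwarz finishes the proof. ∎

**The recurrence for the slope.** Given a fight with stake $\Delta$, the probability that $A$ wins the game is
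$$qP+(1-q)\big[P\,b_+(D+\Delta)+(1-P)\,b_+(D-\Delta)\big].$$
Here $P=P(D/W)$, and $b_+$ is the belief at the next total wealth and timer. The derivative in $D$ is
$$\frac{qP'}W+(1-q)\Big[P\,b_+'(D+\Delta)+(1-P)\,b_+'(D-\Delta)+\frac{P'}W\int_{-\Delta}^{\Delta}b_+'(D+u)\,du\Big].$$
The bracket integrates $b_+'$ against a positive measure of mass $1+\Delta\phi'/W$. This suggests the following process, which we call the *$t$-path*.

- For $j<t$, set $X_j=D_j$.
- Set $X_t=D_t+U$, where $U$ is independent and uniform on $[-2C_1,2C_1]$.
- For $j>t$, the increment is $+\Delta_j$, $-\Delta_j$, or uniform on $[-\Delta_j,\Delta_j]$, with probabilities proportional to $P$, $1-P$ and $k_j$. Here $P=P(X_{j-1}/W_{j-1})$.

The $t$-path satisfies (7), with $U$ absorbed in $\zeta_t$, and $|X_j|\le W_j+2C_1$. From now on write
$$n=N-1,\qquad\Pi_j=\prod_{i=t+1}^j(1+k_i).$$
Iterate the recurrence up to a bounded stopping time $\sigma\ge t$. On $\{N>t\}$, conditionally on the history up to $t$, we obtain
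$$b'(W_t,X_t,\tau_t)=\mathbb E\Big[\Pi_n\frac{P'(X_n/W_n)}{W_n};\,N\le\sigma\Big]+\mathbb E\big[\Pi_\sigma\, b'(W_\sigma,X_\sigma,\tau_\sigma);\,N>\sigma\big].\tag{10}$$
If $t\ge t_*$ and $[t,n]$ is good, then $k_j=O(1/j)$, and Lemma 3.6 gives
$$\frac{\Pi_n}{W_n}\asymp\frac1t\exp\int_{\log t}^{\log n}F'(y)\,ds.\tag{11}$$

Define $\omega(W,D,\tau)=b(W,D+2C_1,\tau)-b(W,D-2C_1,\tau)$. For $Z\subset\mathbb R$, define along the $t$-path
$$\Psi_t(Z)=\mathbb E\Big[\exp\int_{\log t}^{\log n}F'(y)\,ds;\ D_t/t\notin Z,\ t\le n\le q^{-2},\ [t,n]\text{ good}\Big].$$

**Lemma 3.8.** *For every integer $t_0\ge t_*$ and every $Z\subset\mathbb R$,*
$$\mathrm{Surp}(g)\le C\sqrt{t_0}+C\sum_{t_0\le t\le q^{-2}}\Big(\mathbb E[\omega(S_t);\,D_t/t\in Z]+\frac{\Psi_t(Z)}t\Big).$$

*Proof.* The expected squared increments of the belief sum to at most $1/4$. So the first $t_0$ rounds contribute at most $\sqrt{t_0}/2$. The final round contributes at most $1$. For the other rounds we claim that
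$$|b(S_{t+1})-b(S_t)|\le\big(q+\omega(S_t)\big)/r+\omega(S_{t+1}).$$

We have $|b(S_t)-\mathbb E[b(S_{t+1})\mid S_t]|\le q$. Also, by monotonicity, $|b(S')-b(S)|\le\omega(S)$ whenever $S$ and $S'$ have the same timer and each team's wealth differs by at most $C_1$. If $\tau_t>0$, all successors share a timer, and the claim follows. If $\tau_t=0$, the farming successor has belief within $\omega(S_t)$ of $b(S_t)$. The mean belief after a fight is therefore within $(q+\omega(S_t))/r$ of $b(S_t)$. The two fight successors share a timer, so the claim follows again.

Since $q\,\mathbb EN=1/r$, it remains to bound $\sum_{t\ge t_0}\mathbb E[\omega(S_t);N>t]$. The terms with $t>q^{-2}$ sum to $O(1)$. So do the contributions of the events $|W_t-t|>t^{1-\nu}$.

Otherwise, when $D_t/t\notin Z$, write $\omega(S_t)=4C_1\mathbb E_U\,b'(W_t,X_t,\tau_t)$. Apply (10), with $\sigma$ the first $j$ for which $[t,j]$ is not good, capped at $\lfloor q^{-2}\rfloor$. By (11), the first term contributes at most $C\Psi_t(Z)/t$. In the second term, $\Pi_\sigma\le\sigma^C$ and $b'\le C$. By (8), it contributes at most
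$$C\sum_{j>t}j^Ce^{-cj^{1/10}}+Cq^{-C}e^{-c/q}\le Ct^{-2}.\qquad∎$$

### 3.4 Probability of a Visit

**Lemma 3.9.** *Let $t\ge t_*$, $\gamma\in[0,1]$, $M\ge0$ and $Z\subset\mathbb R$. Suppose that every pseudo-orbit on an interval $[s,\log t]$ that ends in $Z$ satisfies*
$$\int_s^{\log t}F'(y)\ge\gamma(\log t-s)-M.$$
*Then, for every interval $J\subset Z$,*
$$\mathbb E[\omega(S_t);D_t/t\in Z]\le\frac{Ce^M\log t}{t^{1+\gamma}},\qquad\Pr[D_t/t\in J]\le(t|J|+1)\frac{Ce^M\log t}{t^{1+\gamma}}.$$

*Proof.* Condition on the environment. Take independent thresholds $\xi_j$ with distribution functions $P(\cdot/W_{j-1})$. We may realize the game by setting $D_j=D_{j-1}+\Delta_j$ if $D_{j-1}>\xi_j$, and $D_j=D_{j-1}-\Delta_j$ otherwise. Then $|D_j-\xi_j|\ge\Delta_j$, and $D_{j-1}$ is the point of $[D_j-\Delta_j,D_j+\Delta_j]$ nearest to $\xi_j$.

Fix $X_t\in tZ$ and put $\ell=1/\log t$. Going backward, let $X_{j-1}$ be the point of $[X_j-\Delta_j,X_j+\Delta_j]$ nearest to $\xi_j$. This map is $1$-Lipschitz in $X_j$. So $|D_t-X_t|\le\ell$ implies $|D_j-X_j|\le\ell$ for all $j\le t$. In that case $|X_j|\le W_j+1$ throughout, and none of the events $|X_j-\xi_j|<\Delta_j-\ell$ occurs.

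Let $\chi_j$ be the probability of the $j$th such event, given $X_j$. Since $\phi'$ is bounded and Lipschitz,
$$\chi_j\ge k_j-C\ell/W_{j-1}-C/W_{j-1}^2.$$
Let $\widetilde{\mathbb E}$ refer to the backward chain in which each step is conditioned on avoiding its event; use the unconditioned step if $\chi_j=1$. Conditioning changes the mean step by $O(1/W_{j-1})$, so this chain satisfies (7). Moreover,
$$\Pr[\,|D_t-X_t|\le\ell\mid\text{environment}]\le\widetilde{\mathbb E}\Big[\prod_{j\le t}(1-\chi_j);\ |X_j|\le W_j+1\text{ for all }j\le t\Big].$$

Let $u$ be the least index in $[t_*,t]$ for which $[u,t]$ is good, or $u=t+1$ if there is none. By Lemma 3.6, the hypothesis and $\ell\log t=1$, the product is at most $Ce^M(u/t)^{1+\gamma}$ on the indicated event. If $u=i+1>t_*$, then $[i,t]$ is not good. Hence (8) gives
$$\widetilde{\mathbb E}\,u^2\le Q:=C+\sum_{i=t_*}^{t}(i+1)^2\,\mathbf 1\{\text{an environment condition fails on }[i,t]\}.$$
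The variable $Q$ does not depend on $X_t$, and $\mathbb EQ\le C$.

The part of $tZ$ in any unit interval is covered by $O(\log t)$ intervals of radius $\ell$ centered in $tZ$. Its conditional probability under $D_t$ is therefore at most $Ce^MQ\,t^{-1-\gamma}\log t$. This proves the second bound. The first follows because the environment determines $W_t$ and $\tau_t$, and monotonicity of $b$ gives
$$\sum_{i\in\mathbb Z}\ \sup_{D\in[i,i+1]}\omega(W,D,\tau)\le4C_1+2.\qquad∎$$

Since $F'$ is bounded, it suffices to check the hypothesis for $s\ge s_*$, where $s_*$ is a constant. This only changes $M$ by a constant.

### 3.5 Surprise Away from the Bottleneck

*Proof of Theorem 3.1, part 1.* Here constants may depend on $g$. By Claim 3.3, all zeros of $F$ are simple. Choose $\gamma\in(0,1)$ smaller than $|F'|$ at every zero. Let $Z$ be the union of the intervals $[z-2\eta,z+2\eta]$ over zeros with $F'(z)>0$, where $\eta>0$ is so small that $F'\ge\gamma$ on $Z$.

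After a constant time, pseudo-orbits cross the points $z\pm\eta$ and $z\pm2\eta$ only away from $z$. A pseudo-orbit ending in $Z$ has therefore been in $Z$ since that time. Lemma 3.9 shows that $\sum_t\mathbb E[\omega(S_t);D_t/t\in Z]$ is bounded.

Take $t_0$ to be a large constant. If $t\ge t_0$ and $D_t/t\notin Z$, the pseudo-orbit in $\Psi_t(Z)$ avoids all the intervals $[z-\eta,z+\eta]$. Outside them, define $V'=(F'+\gamma)_+/F$. The numerator vanishes near the remaining zeros, so $V'$ extends to a bounded continuous function there. By (9),
$$\int(F'(y)+\gamma)\le\int V'(y)F(y)\le C.$$
Hence $\sum_t\Psi_t(Z)/t\le C\,\mathbb E\sum_{1\le t\le n}t^{-1}(t/n)^\gamma\le C$. Lemma 3.8 completes the proof. ∎

In the remaining upper bounds we take $t_0=\lceil L^5\rceil$ and $s_0=\log t_0$. Thus $\sqrt{t_0}=O(L^{5/2})$ and $e^{-\nu s_0}\le L^{-9/4}$. Put $C_2=2C_0/\nu$. The next proposition includes part 2 of the theorem.

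**Proposition 3.10.** *Uniformly over $g$ with $\varepsilon\notin(0,\varepsilon_0)$, we have $\mathrm{Surp}(g)=O(L^{5/2})$.*

*Proof.* Let $Z$ be the union of the rising intervals that contain a zero. Each such interval $[\alpha,\beta]$ has $F(\alpha)\le0\le F(\beta)$ and $F'(\alpha)=F'(\beta)=0$. Consequently, for all $z$,
$$-C(z-\beta)^2\le F(z)\le C(z-\alpha)^2.\tag{12}$$

*States in $Z$.* The curve $\alpha-C_2e^{-\nu s}$ has slope $2C_0e^{-\nu s}$. By (12), after a constant time it cannot be crossed upward. Likewise, $\beta+C_2e^{-\nu s}$ cannot be crossed downward. So a pseudo-orbit ending in $[\alpha,\beta]$ was within $C_2e^{-\nu s}$ of this interval at all earlier $s\ge s_*$, and $F'(y)\ge-Ce^{-\nu s}$. Lemma 3.9 applies with $\gamma=0$ and $M=O(1)$. These states contribute
$$O\Big(\sum_{t\le q^{-2}}\frac{\log t}t\Big)=O(L^2).$$

*States outside $Z$.* Fix a small constant $\kappa>0$. For $s\in[s_0,2L]$, the line $\alpha+\kappa s/L^2$ cannot be crossed upward, because
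$$\kappa/L^2>4C\kappa^2/L^2+C_0L^{-9/4}$$
for small $q$. The symmetric statement holds at $\beta$. The pseudo-orbit in $\Psi_t(Z)$ starts within $O(L^{-9/4})$ of a point outside $Z$. Hence, whenever it lies in $[\alpha,\beta]$, it is within $2\kappa/L$ of an endpoint, and $F'(y)\le C/L$.

Set $V'=F'/F$ on rising intervals without a zero, and $V'=0$ elsewhere. Claim 3.5 gives $|V'|\le C(F')_+$, so $V'$ is bounded and continuous. We have $F'(y)\le V'(y)F(y)+C/L$, and (9) gives $\Psi_t(Z)\le C$. These states contribute $O(L)$. Now apply Lemma 3.8. ∎

### 3.6 Optimal $g^*$

**Proposition 3.11.** *Uniformly over $g$ with $0<\varepsilon<\varepsilon_0$, we have $\mathrm{Surp}(g)=O(L^3)$. Along any sequence of such $(g,q)$ with $q\to0$ and $|T-L|/\log L\to\infty$, we have $\mathrm{Surp}(g)=o(L^3)$.*

*Proof.* By (3) and (4), $(F')_+\le C\sqrt{|F|}$ on $[-2,2]$. Put $H=(F^2+L^{-4})^{1/2}$ and $V=\log H$. Then $|V'|\le CL^2$, and
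$$F'-V'F=F'L^{-4}H^{-2}\le CL^{-4}H^{-3/2}\le C/L.$$
On a subinterval of $[s_0,2L]$, the error in (9) is $O(L^{-1/4})$. Therefore
$$\exp\int_{\log t}^{\log n}F'(y)\le C\frac{H(X_n/n)}{H(y(\log t))}\le C\big(1+L^2|F(X_n/n)|\big).$$
Since $|F|\le3$ on $[-2,2]$, Lemma 3.8 with $Z=\emptyset$ gives
$$\mathrm{Surp}(g)\le CL^{5/2}+CL^3\max_{t_0\le t\le q^{-2}}\mathbb E\big[\min\{|F(X_n/n)|,3\};\,n\ge t\big].$$
This proves the first assertion.

For the second, we show that $F(X_n/n)\to0$ in probability, uniformly in $t$. Put $\Gamma=\min\{|T-L|,L\}$, so that $\Gamma/\log L\to\infty$. With probability $1-o(1)$, the interval $[t_0,n]$ is good and $|\log n-L|\le\log L$. We work on this event, with the pseudo-orbit $y$ on $[s_0,\log n]$.

The pseudo-orbit cannot enter the channel from outside, because $F(z_c+h)\ge c$. Also, (5) and (9) with $V=\Lambda$ give
$$\Lambda(y(s'))-\Lambda(y(s))=s'-s+O(L^{-1/4})\tag{13}$$
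on any time interval during which $y$ is in the channel and $\min\{\Lambda,T-\Lambda\}\le3L$.

*Case 1: $T\le L-\Gamma$.* By (13), $y$ is outside the channels from time $s_0+T+1$ onward. This time is at most $\log n-\Gamma/2$. By (4),
$$|y(\log n)-z_+|\le Ce^{-c\Gamma}+CL^{-9/4}\to0.$$
So $F(X_n/n)\to0$.

*Case 2: $T\ge L+\Gamma$.* Here $\varepsilon=O(L^{-2})$ by (6). Fix $\eta>0$, and suppose $|F(y(\log n))|\ge\eta$.

By (4), there is a constant $C_\eta$ such that $y$ cannot have spent all of its last $C_\eta$ time units outside the channels. Let $s_1\ge\log n-C_\eta$ be its last time in a channel. By symmetry we treat the left channel. Either $s_1=\log n$ or $y(s_1)=z_c+h$, so $F(y(s_1))\ge\min\{\eta,c\}$. By (5), either $\Lambda(y(s_1))$ or $T-\Lambda(y(s_1))$ is $O_\eta(1)$.

The pseudo-orbit lies in the channel throughout $[s_0,s_1]$. Apply (13) backward from $s_1$. Its condition persists, since $s_1-s_0\le2L$. As $\Lambda\ge0$, the first alternative is impossible. The second places $y(s_0)$ in the deterministic interval
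$$\{z:\ |T-\Lambda(z)-L|\le7\log L\}.$$
On this interval, $\Lambda$ and $T-\Lambda$ are both at least $\Gamma/2$, so $F\le C/\Gamma^2$. Enlarging it by $O(L^{-9/4})$ and using (3), we find that $D_{t_0}/t_0$ lies in a deterministic interval $J$ with
$$|J|\le C\,\Gamma^{-2}\log L,\qquad J\subset[z_c-C/\Gamma,\ z_c+C/\Gamma].$$

We now check the hypothesis of Lemma 3.9 for $Z=J$ and $t=t_0$. For a small constant $\kappa>0$, let
$$\psi(s)=C_2e^{-\nu s}+\kappa(2s_0-s)/s_0^2.$$
For small $q$ and $s_*\le s\le s_0$, we have
$$|F(z_c\pm\psi)|+C_0e^{-\nu s}\le C(\varepsilon+\psi^2)+C_0e^{-\nu s}<-\psi'.$$
So no pseudo-orbit can enter the shrinking interval $|z-z_c|<\psi(s)$. Since $\Gamma/s_0\to\infty$, this interval contains $J$ at time $s_0$. A pseudo-orbit ending in $J$ therefore stayed inside it, and (3) gives $\int|F'(y)|\le C\int_0^{s_0}(\varepsilon+\psi)+C\le C$.

Lemma 3.9 with $\gamma=0$ now yields
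$$\Pr[D_{t_0}/t_0\in J]\le C\,\Gamma^{-2}\log^2L+o(1)\to0.$$
Since $\eta$ was arbitrary, the proof is complete. ∎

**Proposition 3.12.** *If $g_c>0$, then for small $q$ some reward $g\in(0,g_c)$ has $\mathrm{Surp}(g)\ge cL^3$.*

*Proof.* By (6) and continuity, we can choose $\varepsilon\asymp L^{-2}$ with $T=L$. The corresponding reward lies in $(0,g_c)$. Because $g$ is bounded and all incomes are positive, the ratio of the teams' wealths stays bounded above and below. So every actual fight has winning probability in $[c,1-c]$ and stake at least $c$.

Fix a round $t\in[q^{-1/3},q^{-1/2}]$ and a large constant $t_1$. Along the $t$-path, consider the following events.

- $\mathcal E_1$: $|W_{t_1}-t_1|\le t_1^{1-\nu}$ and $D_{t_1}/t_1\le z_c-2h$.
- $\mathcal E_2$: round $t$ is a fight won by $A$, and $-2\Delta_t\le U\le0$.
- $\mathcal E_3$: $1/q\le n\le2/q$.
- $\mathcal E_4$: the interval $[t_1,j]$ is good for every $j\ge t_1$.

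In a non-final fight, the expected belief movement is at least $c$ times the difference between the two possible next beliefs. Writing that difference as an integral of $b'$ and applying (10), we get
$$
\mathbb E|B_t-B_{t-1}|\ge c\,\mathbb E[b'(W_t,X_t,\tau_t);N>t,\mathcal E_2]\ge c\,\mathbb E\Big[\Pi_n\frac{P'(X_n/W_n)}{W_n};\ \bigcap_{i=1}^4\mathcal E_i\Big].\tag{14}
$$

*The intersection has probability bounded below.* With probability at least $1/2$, the environment satisfies the first condition of $\mathcal E_1$ and $\sum_{j\le t_1}\Delta_j\ge(a_c-h)t_1$. If $B$ also wins every fight up to $t_1$, then $\mathcal E_1$ holds, by the choice of $h$. So $\Pr[\mathcal E_1]\ge c^{t_1}/2$.

Given $\mathcal E_1$, the event $\mathcal E_2\cap\mathcal E_3$ has probability at least a constant independent of $t_1$. Indeed, the game ends by round $t$ with probability at most $qt\to0$, whatever the wealth history, and its remaining length is geometric. By (8), the conditional probability that $\mathcal E_4$ fails tends to $0$ as $t_1\to\infty$. So for a fixed large $t_1$, the intersection has probability bounded below, uniformly in $t$ and small $q$.

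*The integrand is large.* On the intersection, let $y$ be the pseudo-orbit on $[s_1,\log n]$, where $s_1=\log t_1$. Then $y(s_1)\le z_c-h$, so $\Lambda(y(s_1))\le C_3$ for a constant independent of $t_1$. We claim that $y$ remains in the channel and that
$$|\Lambda(y(s))-\Lambda(y(s_1))-(s-s_1)|\le1.$$
As long as both statements hold, (5) gives $1/F(y(s))\le C(1+s-s_1)^2$. The error in (9) with $V=\Lambda$ is then at most $Ce^{-\nu s_1}\le1/2$. Also, $\Lambda(y(s))\le C_3+1+L+\log2-s_1<T$ for large $t_1$. So neither statement can fail first, and the claim follows.

With $t_1$ now fixed, $\Lambda(y(s))=s+O(1)$. By (5),
$$F(y(\log t))\le C/L^2,\qquad F(y(\log n))\ge c.$$
Moreover $y(\log n)\in[z_c-h,z_c+h]$, so $P'(X_n/W_n)\ge c$. Apply (9) on $[\log t,\log n]$ with $V=\log F$. The error is $O(L^2q^{\nu/3})=o(1)$, so $\exp\int F'(y)\ge cL^2$.

By (11) and (14), round $t$ contributes at least $cL^2/t$. Summing over $q^{-1/3}\le t\le q^{-1/2}$ gives $cL^3$. ∎

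*Proof of Theorem 3.1, part 3.* For fixed $q$, the function $\mathrm{Surp}$ is continuous in $g$, by dominated convergence. Propositions 3.10 and 3.12 show that, for small $q$, its supremum is attained in $[0,g_c]$, and only where $0<\varepsilon<\varepsilon_0$. Propositions 3.11 and 3.12 show that the maximum is $\Theta(L^3)$.

Every maximizer satisfies $T=L+O(\log L)$. Otherwise, a sequence of maximizers would have surprise $o(L^3)$ by Proposition 3.11. By (6),
$$\varepsilon=K_0/L^2+O(L^{-3}\log L).$$
Finally, $g_c-g^*=\varepsilon/a'(g_c)+O(\varepsilon^2)$, which gives the stated formula. ∎

## 4 Conclusion and Discussion

In the time-independent MOBA model under (A), length alone does little for the audience, since all but at most two fixed rewards give bounded surprise. When $g_c>0$, the best reward makes an underdog's early lead almost self-sustaining. The lead then lasts, on a logarithmic scale, as long as the game does. Many rounds matter because each one shifts the time of its collapse.

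In [1], the Matthew effect is suggested as the reason why equal teams still need a Game Changer. In the regime of Corollary 3.2, stronger snowballing lowers the optimal reward. The Game Changer supplies the feedback that the base game lacks.

The results are asymptotic and involve logarithms, so they do not recommend a reward for a match of ordinary length. We have not determined the leading constant of the maximal surprise, located the optimum when $g_c\le0$, or treated the rating ratios excluded by (A).
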